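\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Bt}{\mathsf{B}}
\newcommand{\ECO}{\mathtt{ECO}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pf}[1]{\medskip\noindent{\em Proof of #1.}\ }
\newcommand{\done}{\hfill$\square$\par}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}

\title{Byzantine-Resilient Stochastic Gradient Descent with an Order-Optimal
Flat Region: An Extreme Order Statistics Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed stochastic gradient descent (SGD) with $m$ workers, where
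up to $q<m/2$ messages per round are Byzantine and the attacked workers may
change in every round. For gradients in $\mathbb{R}^d$ with coordinate-wise
variance $\sigma^2$, Yang, Zhang, Fang and Liu stated almost sure convergence
to a flat region of radius $(3+2\gamma+\epsilon)\sqrt d\,\sigma$. Later rules
reach a radius of order $\sqrt{q/m}\sqrt d\,\sigma$, which is the optimal error
for estimating a gradient from one round. We show that this square root is not
the limit for almost sure convergence. The optimal radius is of order
$q\sqrt d\,\sigma/\sqrt{m(m-2q)}$, which is linear in $q/m$ away from one half.
Our algorithm, ECO-SGD, attains it for non-convex objectives. It is
deterministic, takes $O(md)$ time per round, and knows neither $q$, nor
$\sigma$, nor the Lipschitz constant. We also determine the optimal radius after
any number $T$ of rounds: it is of order
$q\sqrt d\,\sigma/\sqrt{(m-2q)\min\{m,q+\ln T\}}$. The lower bounds hold for
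every server algorithm. In particular, the full gain requires a number of rounds
that is exponential in $m$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Large learning problems are commonly solved by many worker machines that send
stochastic gradients to a parameter server. Some of these machines may be faulty
or hostile, and one arbitrary message is enough to control an average
\cite{blanchard}. The server therefore needs a robust aggregation rule. A robust
rule is biased, however, because it cannot tell a forged gradient from an
unusual honest one. As a result, SGD is only guaranteed to reach a {\em flat
region} $\{\w:\norm{\nabla F(\w)}\le R\}$. The radius $R$ measures the lasting
damage done by the attackers.

Yang, Zhang, Fang and Liu \cite{yang} proposed LICM-SGD, which screens gradients
using the coordinate-wise medians of two consecutive rounds. Their main theorem
states almost sure convergence to a flat region with
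$R=(3+2\gamma+\epsilon)\sqrt d\,\sigma$, where $\gamma\ge1$ is a screening
parameter, whenever $2q+1<m$. The method takes $O(md)$ time per round and needs
neither $q$ nor the Lipschitz constant. It also makes no use of worker
identities, so the attackers are free to move between rounds.

This radius does not decrease when attackers are few. Later rules, which are
given $q$, reduce it to the order of $\sqrt{q/m}\sqrt d\,\sigma$
\cite{bucketing,mixing}. There are matching lower bounds for one-round
aggregation \cite{mixing}, for robust mean estimation \cite{css}, and for
optimization without worker identities \cite{history}. None of them settles the
almost sure question. The first concerns one round, the second limits only the
overall fraction of forged samples, and the third requires $q$ to be at least of
the order of the logarithm of the number of rounds.

The main contribution of this paper is to determine the optimal radius up to an
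absolute constant. For $1\le q<m/2$, put
\begin{equation}\label{eq:rho}
\rho(T)=\frac{q}{\sqrt{(m-2q)\min\{m,\;q+\ln T\}}},\qquad
\rho(\infty)=\frac{q}{\sqrt{m(m-2q)}} .
\end{equation}
The known square-root rate is $\rho(1)=\sqrt{q/(m-2q)}$. Our results are as
follows.
\begin{itemize}
\item We propose ECO-SGD, which aggregates extremes of coordinate-wise order
statistics. Its released model converges almost surely to a flat region of
radius $O(\rho(\infty)\sqrt d\,\sigma)$. For $q/m$ bounded away from $1/2$, this
improves on \cite{yang} by a factor of order $m/q$, and on the square-root rate
by a factor of order $\sqrt{m/q}$. The algorithm keeps the $O(md)$ cost per
round and is not told $q$. We also drop the assumptions of \cite{yang} on third
derivatives and on third and fourth moments.
\item We prove that no server algorithm does better, whatever its memory and
running time, and even if it knows all the parameters. More generally, we prove
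matching upper and lower bounds of order $\rho(T)\sqrt d\,\sigma$ on the radius
after $T$ rounds.
\item If the noise has variance at most $\nu^2$ in every direction, the optimal
almost sure radius is of order $\rho(\infty)\nu$, with no dependence on $d$. The
rule used for this refinement is not computationally efficient.
\end{itemize}

The gain is paid for in rounds. ECO-SGD keeps the parameter fixed during windows
of $m^{O(m)}$ rounds, and our lower bound shows that exponentially many rounds
are needed for the full gain. The results describe the limits of Byzantine
resilience and are not meant as a practical training method.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} sets
up the model. Section~\ref{sec:alg} gives the algorithm and the theorems, and
Section~\ref{sec:conclusion} concludes. All proofs are in
Section~\ref{sec:supp}.

\section{Related Work}\label{sec:related}

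Existing defenses fall into two categories, according to whether they rely on
the attackers staying in place.

Defenses in the first category treat the received gradients as an anonymous
sample. They include Krum \cite{blanchard}, the geometric median of means
\cite{csx}, the coordinate-wise median and trimmed mean \cite{yin}, and LICM-SGD
\cite{yang}. Under a variance bound, bucketing \cite{bucketing} and
nearest-neighbor mixing \cite{mixing} give error
$O(\sqrt{q/m}\sqrt d\,\sigma)$ away from the breakdown point. Spectral methods
\cite{dhl,caf} replace $\sqrt d\,\sigma$ by $\nu$ in the contamination term.
Chen, Sridharan and Steurer \cite{css} obtain the term $O(\rho(1)\nu)$ for every
$q<m/2$. Pooling many rounds does not reduce this term, since these estimators
use only the overall fraction of forged samples. Errors linear in $q/m$ are
known for light-tailed noise, as in \cite{yin}, whereas we assume only a finite
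variance.

The closest earlier result is the lower bound of Karimireddy, He and Jaggi
\cite{history}. They show that permutation-invariant algorithms suffer an error
of order $\sqrt{q/m}$ times the noise level after $T$ rounds, under a condition
of the form $q\gtrsim\ln T$. This agrees with (\ref{eq:rho}) in that range. Our
upper bounds show that the condition cannot be removed. Our lower bound uses
two-point noise, as theirs does, together with a coupling that remains exact for
all time.

Defenses in the second category follow each worker over time, by accumulated
statistics \cite{alistarh,safeguard} or by momentum \cite{history,shi,ruan}.
When the Byzantine set is fixed, messages are labeled and the data are
homogeneous, they reach radius zero, and we claim no improvement in that
setting. Dorfman, Yehya and Levy \cite{dorfman} allow the Byzantine set to
change in a sublinear number of rounds. These exact convergence guarantees do
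not extend to attackers that move in every round, for which
Theorem~\ref{thm:lower} rules out radius zero.

Three of our ingredients come from elsewhere. In auction econometrics, a
distribution is recovered from the law of one of its order statistics
\cite{athey}, and inequalities between order statistics are turned into bounds
on that distribution \cite{haile}. Averaging within groups of workers is used in
\cite{csx,bucketing}. Combining one-dimensional estimates over many directions
is standard in mean estimation \cite{lm}. What we add is that order statistics
observed in very rare rounds determine the tails of the noise with small
{\em relative} error in spite of the attack.

\section{System Model and Problem Statement}\label{sec:model}

{\bf Notation:} Vectors are in boldface and $\norm{\cdot}$ is the Euclidean
norm. For a real random variable, $\norm{Y}_{L^2}=(\E Y^2)^{1/2}$. We write
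$y_+=\max\{y,0\}$, $\delta=q/m$ and
$\Bt(n,r,u)=\PP\{\mathrm{Bin}(n,u)\ge r\}$. A median of a list is a number $c$
such that at least half of the entries are $\ge c$ and at least half are
$\le c$. The letter $C$ denotes an absolute constant that may change from line
to line.

A parameter server (PS) and $m$ workers minimize a possibly non-convex function
$F:\mathbb{R}^d\to\mathbb{R}$. In each round the PS broadcasts a point $\w$, and
each worker $i$ draws a {\em clean} stochastic gradient $\g_i(\w)$. An attacker
who knows the algorithm, the past and all clean gradients then replaces at most
$q$ of them by arbitrary vectors. The replaced positions may differ from round
to round. A fixed set of Byzantine workers is a special case. We assume
$1\le q<m/2$. Since $q$ is only an upper bound, $q=1$ also covers the absence of
attacks. As in \cite{yang}, the workers' protocol is given and only the PS is to
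be designed.

\begin{assum}[Unbiased I.I.D.\ Gradients]\label{as:iid}
Given the past, the clean gradients of a round are independent. They have a
common law that depends only on $\w$ and has mean $\nabla F(\w)$.
\end{assum}

\begin{assum}[Bounded Variance]\label{as:var}
Each coordinate of a clean gradient has variance at most $\sigma^2$.
\end{assum}

\begin{assum}[Smoothness]\label{as:smooth}
$F$ is bounded below and $\nabla F$ is $L$-Lipschitz.
\end{assum}

\begin{assum}[Step-size]\label{as:step}
The step-sizes satisfy $\eta_k>0$, $\eta_k\to0$ and $\sum_k\eta_k=\infty$.
\end{assum}

The i.i.d.\ condition is part of the definition of resilience used in
\cite{blanchard,yang}. We list it explicitly because our proofs depend on it.
They also depend on the bound $q$ holding in every round, and not only on
average. Assumption~\ref{as:step} is weaker than the step-size condition of
\cite{yang}. Our goal is to find the smallest flat region that the PS can
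guarantee.

\section{An Extreme Order Statistics Approach to Mitigate Byzantine Attacks}
\label{sec:alg}

Section~\ref{subsec:alg} describes the algorithm, and
Section~\ref{subsec:results} states its guarantees.

\subsection{The ECO-SGD Algorithm}\label{subsec:alg}

The building block is a scalar estimator that reads a {\em window} of rounds,
each containing $m$ real values.

\begin{defn}[Extreme Coordinate-wise Order Statistics]\label{def:eco}
A {\em schedule} consists of positive integers $J$ and $m_1,\dots,m_J\le m$. For
each {\em level} $j=1,\dots,J$, put
\[
u_j=\frac{j}{2J},\qquad \ell_j=\ln\frac{e}{u_j},\qquad
r_j=m_j-\Big\lfloor\frac{m_j}{10\ell_j}\Big\rfloor,\qquad
n_j=\Big\lceil\frac1{\Bt(m_j,r_j,u_j)}\Big\rceil .
\]
The window consists of block $0$, with $m$ rounds, followed by blocks
$j=1,\dots,J$, with $n_j$ rounds each. Let $c$ be a median of the $m^2$ values
in block $0$. In block $j\ge1$, use only the first $m_j$ values of each round,
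and let
\[
a_j=\max_{\text{rounds of block }j}(r_j\text{-th largest value}),\qquad
b_j=\min_{\text{rounds of block }j}(r_j\text{-th smallest value}).
\]
The estimate is
\begin{equation}\label{eq:eco}
\ECO=\frac1{2J}\sum_{j=1}^J\big(\max\{a_j,c\}+\min\{b_j,c\}\big).
\end{equation}
For vectors, (\ref{eq:eco}) is applied to each coordinate. The {\em default
schedule} is $J=m^4$ and $m_j=m$.
\end{defn}

We will often use the bounds $\ell_j\ge1+\ln2$, $r_j\ge0.94m_j$ and
$n_j\le2u_j^{-r_j}$. The last follows from $\Bt(n,r,u)\ge u^r$, and it shows
that the default window has $m^{O(m)}$ rounds.

\bigskip\hrule\vspace{.04in}
\noindent{\bf Algorithm 1:} The ECO-SGD Algorithm.
\vspace{.04in}\hrule\vspace{.08in}
\noindent{\bf Initialization:}
\begin{enumerate}
\item[1.] Choose $\w_1$. Set $k=1$ and open the first phase.
\end{enumerate}
\noindent{\bf Main Loop:}
\begin{enumerate}
\item[2.] The PS broadcasts $\w_k$ during $k^2$ windows with the default
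schedule. Let $\tilde\g_k$ be the average of the $k^2$ estimates
(\ref{eq:eco}).
\item[3.] Set $\w_{k+1}=\w_k-\eta_k\tilde\g_k$.
\item[4.] If the sum of the step-sizes in the current phase is at least the sum
over all earlier phases, close the phase and open a new one. On closing a phase,
{\em release} the iterate $\w_i$ of that phase with the smallest
$\norm{\tilde\g_i}$. Let $\hat\w_k$ be the latest released model.
\item[5.] Increase $k$ by one and return to Step 2.
\end{enumerate}
\smallskip\hrule\medskip

\begin{rem}
The idea is as follows. Suppose that a clean value exceeds $x$ with a small
probability $p$. In a typical round about $mp$ values exceed $x$. The attacker
can change this count by $q$, so typical rounds determine $p$ only up to
$\pm\delta$. A mass $\delta$ at distance $\sigma/\sqrt\delta$ can thus be
hidden, which is the source of the error $\sigma\sqrt\delta$. Now consider
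rounds in which almost all $m$ values exceed $x$. Their frequency is roughly
$p^m$, and the attacker can change it only to roughly $p^{m\pm q}$. These rounds
determine $p$ up to a {\em factor} of about $p^{\pm\delta}$. Block $j$ is just
long enough to contain such a round when $p=u_j$. Hence $a_j$ and $b_j$ estimate
the upper and lower $u_j$-quantiles, and (\ref{eq:eco}) integrates the quantile
function. The median $c$ protects the estimate when $q$ is large.
\end{rem}

\subsection{Main Theoretical Results}\label{subsec:results}

The lemmas concern scalar data. The clean values are i.i.d.\ copies of a
variable $X$ with mean $\mu$ and variance at most $\sigma^2$, and at most $q$
values are replaced in each round. We begin with a standard bound for the
median.

\begin{lem}[Error of the Median]\label{lem:med}
Any median $c$ of all values received in a fixed number of rounds satisfies
$\E(c-\mu)^2\le2\sigma^2/(1-2\delta)$.
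\end{lem}

Call a schedule {\em $q$-admissible} if
\begin{equation}\label{eq:adm}
J\ge(m/q)^4\qquad\text{and}\qquad
m_j\ge\max\{200q,\;m/\ell_j\}\quad\text{for all }j .
\end{equation}
The default schedule is $q$-admissible for every $q\le m/200$. For a half-line
$A$, say that level $j$ {\em fires on} $A$ if, in some round of block $j$, at
least $r_j$ of the first $m_j$ received values lie in $A$. Put
\[
p_A=\min\{\PP(X\in A),\tfrac12\},\qquad
\varphi(A)=\frac1{2J}\,\#\{j:\text{level $j$ fires on }A\}.
\]
Level $j$ {\em errs} if it fires although $u_j>p_A$, or fails to fire although
$u_j\le p_A$. The next lemma shows that an error is unlikely unless $u_j/p_A$ is
close to one.

\begin{lem}[Reliability of One Level]\label{lem:level}
Let the schedule be $q$-admissible and let $p_A>0$. If $u_j>p_A$, or if
$20q\ell_j\le m_j$, then
\[
\PP\{\text{level $j$ errs}\}\le
2\exp\Big(3q\ell_j-\frac{m_j}3\,\Big|\ln\frac{u_j}{p_A}\Big|\Big).
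\]
\end{lem}

Summing over the levels gives an error that is both proportional to $\delta$ and
small in the tails.

\begin{lem}[Recovery of Tail Probabilities]\label{lem:tail}
For a $q$-admissible schedule and every half-line $A$,
$\norm{\varphi(A)-p_A}_{L^2}\le C\delta\,p_A^{2/3}$.
\end{lem}

Because $2/3>1/2$, a variance bound is enough to integrate this estimate over
all thresholds.

\begin{lem}[Few Attackers]\label{lem:few}
For a $q$-admissible schedule, $\norm{\ECO-\mu}_{L^2}\le C\delta\sigma$.
\end{lem}

\begin{lem}[Any Honest Majority]\label{lem:many}
For the default schedule and every $1\le q<m/2$,
$\norm{\ECO-\mu}_{L^2}\le C\sigma/\sqrt{1-2\delta}$.
\end{lem}

To compare with \cite{yang}, we use the following form of the resilience
criterion of \cite{blanchard}, applied to a window.

\begin{defn}[$(\alpha,q)$-Byzantine Resilience]
Let $0\le\alpha<\pi/2$. An aggregate $\G$ is $(\alpha,q)$-Byzantine resilient at
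$\w$ if, under every attack,
i) $\langle\E\G,\nabla F(\w)\rangle\ge(1-\sin\alpha)\norm{\nabla F(\w)}^2>0$, and
ii) $\E\norm{\G}^s\le K\,\E\norm{\g_1(\w)}^s$ for $s=2,3,4$, where $K$ depends
only on $m$.
\end{defn}

\begin{thm}[Byzantine Resilience]\label{thm:res}
There is an absolute constant $C_0$ with the following property. Under
Assumptions~\ref{as:iid}--\ref{as:var}, the estimate $\G$ from one default
window at $\w$ satisfies, conditionally on the past,
\[
\E\norm{\G-\nabla F(\w)}^2\le R^2,\qquad\text{where}\quad
R=C_0\,\frac{q}{\sqrt{m(m-2q)}}\,\sqrt d\,\sigma .
\]
If $\norm{\nabla F(\w)}>R$, then $\G$ is $(\alpha,q)$-Byzantine resilient at
$\w$ with $\sin\alpha=R/\norm{\nabla F(\w)}$.
\end{thm}

Theorem~\ref{thm:res} leads to our main convergence result.

\begin{thm}[Almost Sure Convergence of ECO-SGD]\label{thm:as}
Under Assumptions~\ref{as:iid}--\ref{as:step}, for every attack, the following
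hold almost surely.
\begin{enumerate}
\item[i)] The released model converges to the flat region of radius $3R$, that
is, $\limsup_k\norm{\nabla F(\hat\w_k)}\le3R$.
\item[ii)] The iterates satisfy
$\limsup_n\sum_{k\le n}\eta_k\norm{\nabla F(\w_k)}^2\big/\sum_{k\le n}\eta_k\le R^2$.
\item[iii)] Suppose that the PS knows a positive number $\tau\ge R$ and sets
$\w_{k+1}=\w_k$ whenever $\norm{\tilde\g_k}\le2\tau$. Then the iterates of this
variant converge to a point $\w_\infty$ with
$\norm{\nabla F(\w_\infty)}\le3\tau$.
\end{enumerate}
\end{thm}

If $q$ is known, grouping the workers gives part of the gain with shorter
windows.

\begin{thm}[Radius after $T$ Rounds]\label{thm:finite}
Under Assumptions~\ref{as:iid}--\ref{as:var}, for every integer $N\ge1$ there is
a rule, depending on $m$, $q$ and $N$, that reads at most $N$ rounds at $\w$ and
satisfies $\E\norm{\G-\nabla F(\w)}^2\le C\rho(N)^2d\sigma^2$. If
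Assumption~\ref{as:smooth} also holds and $L$ is known, then within $T$ rounds
the PS can output $\hat\w$ with
\[
\E\norm{\nabla F(\hat\w)}^2\le
\frac{2L\,(F(\w_1)-\inf F)}{\lfloor\sqrt T\rfloor}+C\rho(T)^2d\sigma^2 .
\]
\end{thm}

The next theorem, with $\nu=\sqrt d\,\sigma$, shows that the radii in
Theorems~\ref{thm:as} and~\ref{thm:finite} are optimal up to absolute constants.
We make no optimality claim for the vanishing term in Theorem~\ref{thm:finite}.

\begin{thm}[Optimality]\label{thm:lower}
Let $1\le q<m/2$ and $0<\nu\le\sqrt d\,\sigma$. Fix any PS algorithm, which may
be randomized and may know all the parameters. For each statement below there
are a quadratic $F$ with $L=1$, clean gradients that satisfy
Assumptions~\ref{as:iid}--\ref{as:var} and have variance at most $\nu^2$ in
every direction, and an attack, for which the statement holds.
\begin{enumerate}
\item[i)] For a given $T$, the output $\hat\w$ after $T$ rounds satisfies
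$\norm{\nabla F(\hat\w)}\ge\rho(T)\nu/250$ with probability at least $0.49$.
\item[ii)] The sequence of outputs satisfies
$\limsup_k\norm{\nabla F(\hat\w_k)}\ge\rho(\infty)\nu/250$ with probability at
least $1/2$.
\end{enumerate}
If the PS uses only the multiset of messages in each round, the Byzantine set
can be taken to be fixed.
\end{thm}

\begin{rem}
Since $\rho(\infty)$ is unbounded as $q/m\to1/2$, the radius
$(3+2\gamma+\epsilon)\sqrt d\,\sigma$ of \cite{yang} cannot hold with a fixed
$\gamma$ for all $2q+1<m$. The discrepancy comes from Lemma~1 of \cite{yang},
which asserts that the median inherits the bound $\sigma^2$. Take $m=2q+2$, let
the honest values be standard normal, and let the attackers send very large
values. The median is then at least the second largest of $q+2$ normal
variables, so its second moment grows like $\ln m$. We use no result of
\cite{yang}.
\end{rem}

The lower bound in Theorem~\ref{thm:lower}~ii) is in fact attained for every
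$\nu$.

\begin{prop}[Dimension-Free Radius]\label{prop:dim}
Suppose that Assumption~\ref{as:iid} holds and that the clean gradients have
variance at most $\nu^2$ in every direction. There is a rule that reads $3d+3$
default windows, knows neither $q$ nor $\nu$, and satisfies
$\E\norm{\G-\nabla F(\w)}^2\le C\rho(\infty)^2\nu^2$. With this rule in Step 2,
Theorem~\ref{thm:as} holds with $R=C\rho(\infty)\nu$. The computation in this
rule is exponential in $d$.
\end{prop}

Finally, Algorithm~1 has the same cost per round as averaging.

\begin{prop}[Aggregation Time-Complexity]\label{prop:time}
Algorithm~1 can be implemented with $O(md)$ arithmetic operations and
comparisons in every round, while storing $O(m^2d)$ numbers.
\end{prop}

\section{Conclusion}\label{sec:conclusion}

We determined, up to absolute constants, the smallest flat region that a
parameter server can guarantee when the Byzantine workers may change in every
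round. Away from the breakdown point, its radius is linear in the fraction of
attackers, even if the noise has only a finite variance. ECO-SGD attains this
radius in $O(md)$ time per round without knowing the number of attackers. The
square-root rate is optimal while $\ln T=O(q)$. Beyond that point the radius
falls like $1/\sqrt{\ln T}$, until $\ln T$ is of order $m$. We have not
optimized constants, and we report no experiments. Two questions remain open:
whether the dimension-free radius can be attained efficiently, and what the
optimal radius is when the workers have different noise distributions.

\section{Supplementary Material}\label{sec:supp}

\subsection{Proofs of the Lemmas}

The broadcast point is fixed during a window. By Assumption~\ref{as:iid}, the
clean values of the window are therefore i.i.d.\ given the history before it. In
each proof we bound the event or the error in question in terms of the clean
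values alone, so the bounds hold for every attack.

\pf{Lemma~\ref{lem:med}}
Let $X_1,\dots,X_n$ be the clean values. If $c\ge\mu$, at least $n/2$ received
values are $\ge c$, and at least $(1/2-\delta)n$ of these are clean. The case
$c<\mu$ is symmetric. Hence $(1/2-\delta)n(c-\mu)^2\le\sum_i(X_i-\mu)^2$. Taking
expectations proves the lemma.
\done

\pf{Lemma~\ref{lem:level}}
We use two inequalities for binomial tails:
\begin{align}
\Bt(n,r,u)&\le(u/v)^{\,r-nv}\,\Bt(n,r,v)
&&\text{for }0<u\le v<1,\ \ nv\le r\le n,\label{eq:scale}\\
\Bt(n,i-1,u)&\le\frac{2n}{(n-i+1)u}\,\Bt(n,i,u)
&&\text{for }0<u<1,\ \ 1\le i\le n.\label{eq:shift}
\end{align}
Let $\pi_i(z)=\binom ni z^i(1-z)^{n-i}$. For $i\ge r$ and $z\le v$, the
derivative of $\ln\pi_i(z)$ with respect to $\ln z$ is $(i-nz)/(1-z)\ge r-nv$.
Integrating from $u$ to $v$ and summing over $i\ge r$ gives (\ref{eq:scale}).
For (\ref{eq:shift}), the ratio of the two tails is at most
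$1+\pi_{i-1}(u)/\pi_i(u)=1+i(1-u)/((n-i+1)u)$.

Now write $n=m_j$, $r=r_j$, $u=u_j$, $\ell=\ell_j$ and $p=p_A$. For $i\le r$ we
have $n-i+1\ge n/(10\ell)$. If $20q\ell\le n$, then $n-i+1\ge n/(20\ell)$ for all
$i\le r+q$, and in particular $r+q\le n$. In both ranges the factor in
(\ref{eq:shift}) is at most $40\ell/u=40\ell e^{\ell-1}\le e^{3\ell}$, because
$\ell\ge1+\ln2$. Also $r-q-n/2\ge n/3$, because $r\ge0.94n$ and $q\le n/200$.

Suppose that $u>p$. Then $p=\PP(X\in A)$. If the level fires, some round has at
least $r-q$ clean values in $A$ among its first $n$. By the union bound,
(\ref{eq:scale}) and (\ref{eq:shift}), this has probability at most
\[
n_j\Bt(n,r-q,p)\le2\,\frac{\Bt(n,r-q,p)}{\Bt(n,r,u)}
\le2\Big(\frac pu\Big)^{n/3}\frac{\Bt(n,r-q,u)}{\Bt(n,r,u)}
\le2\Big(\frac pu\Big)^{n/3}e^{3q\ell}.
\]
Suppose that $u\le p$ and $20q\ell\le n$. If the level does not fire, every round
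has fewer than $r+q$ clean values in $A$ among its first $n$. This has
probability at most
\[
\big(1-\Bt(n,r+q,p)\big)^{n_j}\le\frac1{n_j\Bt(n,r+q,p)}
\le\frac{\Bt(n,r,u)}{\Bt(n,r+q,p)}
\le e^{3q\ell}\Big(\frac up\Big)^{n/3}.
\]
The two bounds prove the lemma.
\done

\pf{Lemma~\ref{lem:tail}}
Write $p=p_A$. If $p=0$, then almost surely no level fires, since $r_j>q$. Let
$p>0$, and put $\ell=\ln(e/p)$ and $\Delta=1/(2J)\le\delta^4$. The number
$\Delta\,\#\{j:u_j\le p\}$ differs from $p$ by at most
$\min\{p,\Delta\}\le\delta p^{2/3}$. By the triangle inequality in $L^2$, it
remains to show that
\begin{equation}\label{eq:sum}
\Delta\sum_{j=1}^J\sqrt{\PP\{\text{level $j$ errs}\}}\le C\delta p^{2/3}.
\end{equation}

{\em Levels not covered by Lemma~\ref{lem:level}.} These have $u_j\le p$ and
$20q\ell_j>m_j\ge m/\ell_j$. Hence $u_j<u_*:=\exp(1-(20\delta)^{-1/2})$. They
contribute at most $\min\{p,u_*\}\le u_*^{1/3}p^{2/3}\le C\delta p^{2/3}$ to
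(\ref{eq:sum}).

{\em The other levels.} Put $y_0=\min\{\ell/9,\,23\delta\ell^2\}$. For $u>0$
define
\[
\psi(u)=\mathbf 1\{y\le y_0\}+2\exp\Big(-8y-\frac{my}{24(\ell+y)}\Big),
\qquad y=|\ln(u/p)| .
\]
We claim that $\sqrt{\PP\{\text{level $j$ errs}\}}\le\psi(u_j)$. Let
$y=|\ln(u_j/p)|$, so that $\ell_j\le\ell+y$. The claim is trivial if $y\le y_0$.
Otherwise $18q\ell_j/m_j\le y$, by (\ref{eq:adm}) and the following two cases.
\begin{itemize}
\item If $y\ge\ell/9$, then $\ell_j\le10y$, and so
$18q\ell_j/m_j\le0.09\ell_j\le y$.
\item If $23\delta\ell^2<y<\ell/9$, then
$18q\ell_j/m_j\le18\delta\ell_j^2\le18\delta(10\ell/9)^2\le y$.
\end{itemize}
Lemma~\ref{lem:level} now bounds the square root of the error probability by
$\sqrt2\exp(-m_jy/12)$. Since $m_j/24\ge8$ and $m_j\ge m/(\ell+y)$, the claim
follows.

The function $\psi$ is nondecreasing on $(0,p]$ and nonincreasing on
$[p,\infty)$. Thus $\Delta\sum_j\psi(u_j)$ is at most $\int_0^\infty\psi(u)\,du$
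plus the terms of the at most two grid points adjacent to $p$. Put
$p^+=pe^{\ell/9}\le2p^{8/9}$. Then $\psi(u)\le3\min\{1,p^+/u\}$. As
$u_j\ge\Delta$, each of the two terms is at most
\[
3\min\{\Delta,p^+\}\le3\Delta^{1/4}(p^+)^{3/4}\le C\delta p^{2/3}.
\]
In the integral, substitute $u=pe^{\pm y}$ and split the range at $y=\ell$. This
gives
\[
\int_0^\infty\psi(u)\,du
\le2y_0p^++4p\int_0^\infty e^{-7y-my/(24(\ell+y))}\,dy
\le92\,\delta\ell^2p^{8/9}+4p\Big(\frac{48\ell}m+e^{-m/48}\Big).
\]
Since $1/m\le\delta$ and $\ell^2p^{2/9}\le C$, the right side is at most
$C\delta p^{2/3}$. This proves (\ref{eq:sum}).
\done

\pf{Lemma~\ref{lem:few}}
Admissibility implies $\delta\le1/200$. The estimate (\ref{eq:eco}) is the
average of $2J$ numbers. Let $\hat p(x)$ be the fraction of them that exceed
$x$, and let $p(x)=\PP(X>x)$. Then
\begin{equation}\label{eq:layer}
\ECO-\mu=\int_{-\infty}^\infty\big(\hat p(x)-p(x)\big)\,dx .
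\end{equation}
Fix $x$, and put $A=(x,\infty)$ and $A'=(-\infty,x]$. We have $a_j>x$ exactly
when level $j$ fires on $A$, and $b_j\le x$ exactly when it fires on $A'$.
Therefore
\[
\hat p(x)=\varphi(A)\ \text{ if }c\in A',\qquad
1-\hat p(x)=\varphi(A')\ \text{ if }c\in A .
\]
Writing $p=p(x)$, we claim that
\begin{equation}\label{eq:point}
\norm{\hat p(x)-p}_{L^2}\le C\delta\min\{p,1-p\}^{2/3}.
\end{equation}
The roles of $A$ and $A'$ are symmetric, so assume $p\le1/2$. On the event
$c\in A'$ the error is $\varphi(A)-p$, which Lemma~\ref{lem:tail} controls. On
the event $c\in A$, at least $r:=\lceil(1/2-\delta)m^2\rceil$ clean values of
block $0$ lie in $A$. Put $t=1/2-p$. If $t\ge2\delta$, Chebyshev's inequality
gives
\begin{equation}\label{eq:cheb}
\PP(c\in A)\le\Bt(m^2,r,p)\le(mt)^{-2}.
\end{equation}

Suppose that $p\ge1/4$. On the event $c\in A$, the error is
$t+(1/2-\varphi(A'))$. By (\ref{eq:cheb}),
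$t\sqrt{\PP(c\in A)}\le\max\{2\delta,1/m\}=2\delta$. Since $p_{A'}=1/2$,
Lemma~\ref{lem:tail} gives $\norm{1/2-\varphi(A')}_{L^2}\le C\delta$.

Suppose that $p<1/4$. The error is at most one in absolute value. Since
$r-m^2/4\ge2$, inequality (\ref{eq:scale}) and the second inequality of
(\ref{eq:cheb}) at $p=1/4$ give
\[
\PP(c\in A)\le(4p)^2\,\Bt(m^2,r,1/4)\le(16p/m)^2\le(16\delta p)^2 .
\]
This proves (\ref{eq:point}) in both cases.

Finally, $\min\{p(x),1-p(x)\}\le\min\{1,\sigma^2/(x-\mu)^2\}$ by Chebyshev's
inequality. Minkowski's integral inequality, applied to (\ref{eq:layer}), yields
\[
\norm{\ECO-\mu}_{L^2}
\le C\delta\int_{-\infty}^\infty\min\{1,|\sigma/z|^{4/3}\}\,dz=8C\delta\sigma ,
\]
as required.
\done

\pf{Lemma~\ref{lem:many}}
By symmetry it suffices to bound $(\ECO-\mu)_+$. From (\ref{eq:eco}),
\begin{equation}\label{eq:plus}
(\ECO-\mu)_+\le(c-\mu)_++\frac1{2J}\sum_{j=1}^J(a_j-\mu)_+ .
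\end{equation}
Lemma~\ref{lem:med} handles the first term. For the second, write each clean
value as $\mu+Q(U)$, where the variables $U$ are independent and uniform on
$(0,1)$, the function $Q$ is nonincreasing, and $\int_0^1Q^2\le\sigma^2$. In each
round, the $r_j$-th largest received value is at most the $(r_j-q)$-th largest
clean value. Thus $a_j-\mu\le Q(V_j)$, where $V_j$ is the minimum, over the
rounds of block $j$, of the $(r_j-q)$-th smallest $U$.

Since $r_j\ge0.94m$, $q\le(m-1)/2$ and $m\ge3$, the integer $r_j-q$ is at least
$s:=\max\{2,0.44m\}$. Put $\kappa=1/(1-\delta)$. Then
\[
r_j-\kappa(r_j-q)=\frac{\delta\,(m-r_j)}{1-\delta}\le m-r_j\le\frac m{10\ell_j}.
\]
For $0<z<1$, a union bound over the rounds and over the subsets of $r_j-q$
workers gives
\[
\PP(V_j\le zu_j^\kappa)\le2u_j^{-r_j}\,2^m\,(zu_j^\kappa)^{r_j-q}
\le2^{m+1}e^{m/10}z^s .
\]
Let $\zeta=\min\{1,\min_jV_j/u_j^\kappa\}$. Summing over the $m^4$ levels and
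using $s\ge0.44m$, we get $\PP(\zeta\le z)\le(Cz)^s$. As $s\ge2$, it follows that
$\E[1/\zeta]\le C$. By monotonicity of $Q$, the substitution $u=v^{1-\delta}$
and the Cauchy--Schwarz inequality,
\[
\frac1{2J}\sum_{j=1}^J(a_j-\mu)_+\le\int_0^1Q(\zeta u^\kappa)_+\,du
\le\int_0^1Q(\zeta v)_+\,v^{-\delta}\,dv
\le\frac{\sigma}{\sqrt{\zeta(1-2\delta)}} .
\]
Taking $L^2$ norms in (\ref{eq:plus}) completes the proof.
\done

\subsection{Proofs of the Main Results}

\pf{Theorem~\ref{thm:res}}
Note that $\rho(\infty)=\delta/\sqrt{1-2\delta}$. Apply Lemma~\ref{lem:few} if
$\delta\le1/200$, and Lemma~\ref{lem:many} otherwise. In either case each
coordinate has $L^2$ error at most $C_0\rho(\infty)\sigma$. Summing the squares
gives the first claim.

It follows that $\norm{\E\G-\nabla F(\w)}\le R$, and so
$\langle\E\G,\nabla F(\w)\rangle\ge\norm{\nabla F(\w)}^2-R\norm{\nabla F(\w)}$.
This is condition~i). For condition~ii), fix a coordinate. The median $c$ lies
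between the smallest and the largest clean value of the window. Since $r_j>q$,
the number $a_j$ is at most the largest clean value, and $b_j$ is at least the
smallest. Hence (\ref{eq:eco}) also lies between these two values. Therefore
$\norm\G$ is at most the sum of the norms of the clean gradients in the window.
Their number depends only on $m$, so Minkowski's inequality gives~ii).
\done

\pf{Theorem~\ref{thm:as}}
Let $\e_k=\tilde\g_k-\nabla F(\w_k)$. By Theorem~\ref{thm:res}, the error of
each window is the sum of its conditional mean, of norm at most $R$, and a
martingale difference with second moment at most $R^2$. Thus
$\norm{\e_k}\le R+\norm{\mathbf M_k}$, where $\mathbf M_k$ is the average of
$k^2$ such differences and $\E\norm{\mathbf M_k}^2\le R^2/k^2$. These bounds are
summable, so almost surely
\begin{equation}\label{eq:err}
\limsup_k\norm{\e_k}\le R .
\end{equation}
Fix an outcome on which (\ref{eq:err}) holds. By Assumption~\ref{as:smooth},
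each update satisfies
\begin{equation}\label{eq:descent}
F(\w_{k+1})\le F(\w_k)-\frac{\eta_k}2\Big(\norm{\nabla F(\w_k)}^2
+(1-L\eta_k)\norm{\tilde\g_k}^2-\norm{\e_k}^2\Big).
\end{equation}
Sum (\ref{eq:descent}) over $k$. Since $F$ is bounded below, $\eta_k\to0$ and
$\sum_k\eta_k=\infty$, we obtain
\[
\limsup_n\frac{\sum_{k\le n}\eta_k\big(\norm{\nabla F(\w_k)}^2
+\norm{\tilde\g_k}^2\big)}{\sum_{k\le n}\eta_k}\le R^2 .
\]
This proves ii).

Every phase closes, because $\sum_k\eta_k=\infty$. A phase that closes at step
$n$ carries at least half of $\sum_{k\le n}\eta_k$. Its released iterate $\w_i$
therefore has $\norm{\tilde\g_i}^2\le2R^2+o(1)$. The index $i$ tends to infinity
with the phase, so (\ref{eq:err}) gives
$\norm{\nabla F(\w_i)}\le(1+\sqrt2)R+o(1)$. This proves i).

For iii), note that (\ref{eq:err}) also holds for the variant. For large $k$ we
have $\norm{\e_k}\le1.1\tau$ and $L\eta_k\le1/4$. An executed update has
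$\norm{\tilde\g_k}>2\tau$. By (\ref{eq:descent}), it then lowers $F$ by at least
\[
\tfrac15\eta_k\norm{\tilde\g_k}^2\ge\tfrac25\tau\norm{\w_{k+1}-\w_k}
\ge\tfrac45\tau^2\eta_k .
\]
Hence the path has finite length and converges to a point $\w_\infty$. The
executed step-sizes have a finite sum, so infinitely many updates are skipped.
Along those, $\norm{\nabla F(\w_k)}\le2\tau+\norm{\e_k}$. Passing to the limit
gives $\norm{\nabla F(\w_\infty)}\le3\tau$.
\done

\pf{Theorem~\ref{thm:finite}}
For $m\ge200q$, consider the schedule
\begin{equation}\label{eq:short}
J=\lceil m/q\rceil^4,\qquad m_j=\max\{200q,\lceil m/\ell_j\rceil\}.
\end{equation}
It is $q$-admissible. Since $\ell_j\le\ln(2eJ)\le Cm/q$, we have
$m_j\ell_j\le Cm$ and $n_j\le2e^{m_j\ell_j}\le2e^{Cm}$. Its window therefore has
at most $e^{C_1m}$ rounds, for an absolute constant $C_1$.

For $1\le S\le m$, form $S$ disjoint groups of $\lfloor m/S\rfloor$ workers, and
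replace each round by its $S$ group means. The clean group means are i.i.d.,
with coordinate-wise variance at most $2S\sigma^2/m$. At most $q$ of them are
altered in each round. Put $S_0=\min\{m,\lfloor(\ln N)/C_1\rfloor\}$.

If $S_0\ge200q$, use $S_0$ groups and the schedule (\ref{eq:short}) with $S_0$
in place of $m$. This takes at most $N$ rounds. By Lemma~\ref{lem:few}, each
coordinate has $L^2$ error at most $C(q/S_0)\sigma\sqrt{2S_0/m}$. This is at
most $C\rho(N)\sigma$, because $\min\{m,q+\ln N\}\le CS_0$.

If $S_0<200q$, then $\min\{m,q+\ln N\}\le Cq$, and so
$q/(m-2q)\le C\rho(N)^2$. Use one round and take the coordinate-wise median of
$\min\{m,4q\}$ group means. By Lemma~\ref{lem:med}, the mean squared error of a
coordinate is at most $32q\sigma^2/m$ if $4q\le m$, and at most
$8q\sigma^2/(m-2q)$ otherwise. This proves the first claim.

For the second, put $N=\lfloor\sqrt T\rfloor$ and take $N$ steps of size $1/L$,
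each using one such estimate. Let $\hat\w$ be uniform among $\w_1,\dots,\w_N$.
Summing (\ref{eq:descent}) and taking expectations gives the bound with
$\rho(N)$ in place of $\rho(T)$. Since $\ln T\le2\ln N+\ln4$ and $q\ge1$, we have
$\rho(N)\le C\rho(T)$.
\done

\pf{Theorem~\ref{thm:lower}}
{\em Reduction to a coupling.} Let $\vv=(1,\dots,1)/\sqrt d$ and $h=m-q$. For
$a>0$ and $0<p<1$, consider
\[
F_p(\w)=\tfrac12\norm{\w-ap\vv}^2,\qquad
\g(\w)=\w-a\xi\vv,\qquad \xi\sim\mathrm{Bernoulli}(p).
\]
The variance conditions hold if $a^2p(1-p)\le\nu^2$. Each message amounts to one
bit $\xi$. We choose two parameters $p<p'$ with the same $a$. The gradients of
$F_p$ and $F_{p'}$ are at distance $D=a(p'-p)$ at every point.

In each round, let the Byzantine set be a fresh uniformly random set of $q$
workers. The number of honest ones is $Z\sim\mathrm{Bin}(h,p)$ in the first
problem and $Z'\sim\mathrm{Bin}(h,p')$ in the second. Suppose that these laws
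have a coupling with
\begin{equation}\label{eq:couple}
Z\le Z'\le Z+q\qquad\text{almost surely}.
\end{equation}
In the first problem the attackers observe $Z$ and draw $Z'$ from its
conditional law. A uniformly random set of $Z'-Z$ of them sends a one, and the
rest send zeros. In the second problem they all send zeros. In both problems the
received bit vector is exchangeable, and its sum has the law of $Z'$. The whole
transcript thus has the same law in the two problems. If the PS uses only
multisets, the same argument works with a fixed Byzantine set.

Put $\beta=1-2\delta$. Put $S=\min\{m,q+\ln T\}$ for i), and $S=m$, $T=\infty$
for ii). We construct $a,p,p'$ with $D\ge\rho(T)\nu/125$.

{\em Case $\beta<1/8$.} Take $p=(m-2q)/h$, $p'=1-p=q/h$ and $a=\nu/\sqrt p$.
Then $p\le\min\{2\beta,2/9\}$. If the mean of a binomial law is an integer, then
it is also a median \cite{kaas}. Hence $\PP(Z\ge m-2q)\ge1/2$ and
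$\PP(Z'\le q)\ge1/2$. Generate $Z$ and $Z'$ by applying their quantile functions
to one uniform variable $U$. Then $Z\le Z'$. If $U\le1/2$, then $Z'\le q$. If
$U>1/2$, then $Z+q\ge h\ge Z'$. So (\ref{eq:couple}) holds. Moreover
$D\ge\nu/(3\sqrt\beta)\ge\rho(T)\nu/3$.

{\em Case $\beta\ge1/8$.} Take $p=S/(4m)$, $\theta=\exp(q/(10S))$ and
$a=\nu\sqrt{3m/S}$, and define $p'$ by $p'/(1-p')=\theta p/(1-p)$. Since
$q\le S\le m$,
\[
p'\le\theta p\le\frac S{3m},\qquad
p'-p=\frac{p(1-p)(\theta-1)}{1-p+\theta p}\ge\frac q{60m}.
\]
So the variance conditions hold, and
$D\ge q\nu/(40\sqrt{mS})\ge\rho(T)\nu/125$.

Put $I=\lfloor8S\rfloor$. Let $Y$ have the law of $Z$ given $Z\le I$, and let
$Y'$ have the law of $Z'$ given $Z'\le I+q$. The likelihood ratio of $Y'$ to $Y$
is nondecreasing, so $Y'$ stochastically dominates $Y$. Next let
$\lambda_i=\PP(Z'=i+q)/\PP(Z=i)$ for $0\le i\le\min\{h,I\}$. It vanishes for
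$i>h-q$. For $i<\min\{h,I\}$ with $\lambda_i>0$,
\[
\frac{\lambda_{i+1}}{\lambda_i}
=\theta\,\frac{h-i-q}{h-i}\cdot\frac{i+1}{i+q+1}
\le\theta\exp\Big(-\frac q{i+q+1}\Big)\le1 .
\]
The likelihood ratio of $Y'-q$ to $Y$, which is infinite at negative points, is
therefore nonincreasing. So $Y$ stochastically dominates $Y'-q$. The quantile
coupling then satisfies $Y\le Y'\le Y+q$.

If $S=m$, then $I\ge h$. The conditioning has no effect, and (\ref{eq:couple})
holds exactly. If $S<m$, the attackers in the first problem use the coupling of
$Y$ and $Y'$ when $Z\le I$, and send zeros otherwise. We have
\[
\PP(Z>I)\le\PP(Z'>I)\le e^{-8S}\,\E e^{Z'}\le e^{-8S+(e-1)S/3}
\le e^{-7S}\le e^{-7}/T .
\]
The laws of the bit vector of one round in the two problems are then within
$2e^{-7}/T$ in total variation. The transcripts of $T$ rounds are within
$2e^{-7}<0.02$.

{\em Conclusion.} No point satisfies both $\norm{\nabla F_p}<D/2$ and
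$\norm{\nabla F_{p'}}<D/2$. The two corresponding events for $\hat\w$ are
disjoint, so their probabilities in the respective problems sum to at most
$1.02$. This proves i). For ii), the infinite transcripts have the same law, and
the events $\{\limsup_k\norm{\nabla F_p(\hat\w_k)}<D/2\}$ and
$\{\limsup_k\norm{\nabla F_{p'}(\hat\w_k)}<D/2\}$ are disjoint. One of them has
probability at most $1/2$.
\done

\pf{Proposition~\ref{prop:dim}}
The unit sphere has a $1/2$-net $\mathcal N$ with at most $5^d$ points
\cite[Sec.~4.2]{vershynin}. Every vector $\mathbf z$ satisfies
$\norm{\mathbf z}\le2\max_{\vv\in\mathcal N}|\langle\mathbf z,\vv\rangle|$. Put
$M=3d+3$ and $\varepsilon=C_0\rho(\infty)\nu$. For each $\vv\in\mathcal N$, apply
(\ref{eq:eco}) to the projections of the messages on $\vv$ in each of the $M$
windows. Let $y_\vv$ be a median of the $M$ results, and put
$W=\max_\vv|y_\vv-\langle\nabla F(\w),\vv\rangle|$.

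Let $t\ge4$. By Theorem~\ref{thm:res} with $d=1$, a window has error greater
than $t\varepsilon$ in direction $\vv$ with probability at most $t^{-2}$,
conditionally on the earlier windows. If $y_\vv$ has such an error, then so do
at least $M/2$ windows. Hence
\[
\PP(W>t\varepsilon)\le5^d\,2^M\,t^{-M}\le(4/t)^M\le(4/t)^4,
\]
which gives $\E W^2\le32\varepsilon^2$. Let $\G$ minimize
$\max_\vv|y_\vv-\langle\G,\vv\rangle|$. The minimum is at most $W$, so
$\norm{\G-\nabla F(\w)}\le4W$. This proves the error bound. The proof of
Theorem~\ref{thm:as} uses nothing about the rule except such a bound.
\done

\pf{Proposition~\ref{prop:time}}
An order statistic of $n$ numbers can be found deterministically in $O(n)$ time
\cite{bfprt}. A round of block $j\ge1$ needs two selections per coordinate and
an update of the running extremes, which costs $O(md)$. The number $n_j$ is
computed once per block in $O(m)$ arithmetic operations. Block $0$ is stored in
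$O(m^2d)$ space. Its medians cost $O(m^2d)$ in total, and this work can be spread
over block $1$, which has $n_1\ge1/(mu_1)\ge m$ rounds. The sum (\ref{eq:eco}),
the average $\tilde\g_k$ and the best iterate of the current phase are kept as
running quantities, at a cost of $O(d)$ per update.
\done

\end{document}
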